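# A Quantum Channel with Infinite Dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the dephasing, erasure and low-noise channels, the best rate of quantum communication over $n$ uses lies within $O(1/\sqrt n)$ of the capacity, with a coefficient given by the quantum channel dispersion. We show that this is not a general law. We construct a finite-dimensional memoryless channel whose quantum capacity is a rational number given by a finite formula. At every fixed error and for all large $n$, its optimal unassisted rate falls short of the capacity by at least $c/(\log n)^{\kappa}$ and at most $C/\log n$, for constants $c,C,\kappa>0$. This follows from a general construction. To every finite group presentation with a marked generator we associate a channel whose coherent information on $n$ uses measures, up to a fixed power, how well permutations of $n$ points can satisfy the relations while the marked generator has few fixed points. The main analytic tool is a stability bound for the entropic uncertainty relation of a qubit.

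## I. INTRODUCTION

The quantum capacity $Q(\mathcal N)$ is the rate at which a noisy channel $\mathcal N$ can carry qubits when the code may be arbitrarily long [2]. Tomamichel, Berta and Renes [1] argued that this number must be supplemented by an account of how long the code has to be. For the dephasing channel, and for the erasure channel with classical post-processing, they found that the best rate for $n$ uses and error $\varepsilon$ has the form

$$
\hat R(n;\varepsilon)=Q+\sqrt{V/n}\;\Phi^{-1}(\varepsilon)+O\Big(\frac{\log n}{n}\Big), \tag{1}
$$

where $\Phi$ is the Gaussian distribution function. They called $V$ the quantum channel dispersion. When (1) holds, $O(1/\delta^2)$ uses bring the rate within $\delta$ of the capacity. Every classical discrete memoryless channel has this property [3].

The expansion (1) has since been established for unassisted coding over the erasure channel [4] and over all sufficiently low-noise channels [5]. The strong converse is now known for every finite-dimensional channel [6, 7], so the rate always converges to $Q$. It is natural to ask whether every channel also has a finite dispersion.

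The difficulty is that the capacity formula is a limit over block lengths. No fixed block length suffices for all channels [8], and no algorithm approximates the capacity from a description of the channel [9]. These statements concern families of channels. By themselves they allow each channel to obey (1) with constants of its own.

Here we give a single channel that violates (1), determine its capacity exactly, and bound its gap to capacity from both sides. Coming within $\delta$ of the capacity takes a number of uses exponential in a power of $1/\delta$.

*Outline:* Section II states the results and explains the construction. Section III fixes notation and defines the channel. Section IV proves the general outer and inner bounds, and Section V applies them to a specific group. The two appendices contain the stability estimates.

## II. DISCUSSION OF RESULTS

We use the coding model of [1]. A code sends half of a maximally entangled state of local dimension $M$ through $\mathcal N^{\otimes n}$, with arbitrary encoder and decoder and no assistance. The largest value of $\frac1n\log M$ that allows fidelity at least $1-\varepsilon$ is $\hat R(n;\varepsilon)$. We write $I_c(\mathcal N)$ for the coherent information maximized over inputs, so that $Q(\mathcal N)=\sup_n I_c(\mathcal N^{\otimes n})/n$.

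### A. Logarithmic Convergence to Capacity

**Result 1.** *There are a finite-dimensional channel $\mathcal N$ with rational quantum capacity and constants $c,C>0$ such that, with $\kappa=1664$ and for all $n\ge2$,*

$$
\frac{c}{(\log n)^{\kappa}}\;\le\;Q(\mathcal N)-\frac1nI_c(\mathcal N^{\otimes n})\;\le\;\frac{C}{\log n}. \tag{2}
$$

*Moreover, for every $\varepsilon\in(0,1)$ and all $n\ge n_0(\varepsilon)$,*

$$
\frac{c}{(\log n)^{\kappa}}\;\le\;Q(\mathcal N)-\hat R(n;\varepsilon)\;\le\;\frac{C}{\log n}. \tag{3}
$$

Thus $n\,(Q-\hat R(n;\varepsilon))^2\to\infty$ at every error, which is what we mean by infinite dispersion. No other power of $n$ can replace the square root in (1). The block length beyond which the rate stays within $\delta$ of capacity lies between $2^{\Omega(\delta^{-1/\kappa})}$ and $2^{O(1/\delta)}$.

The bound (2) also shows that no finite block attains the capacity of this channel. Whether this can happen was asked in a footnote of [1]. We have not optimized $\kappa$.

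### B. General Bounds

Let $\langle\mathcal S\mid\mathcal R\rangle$ be a finite group presentation and let $w\in\mathcal S$. Assign a permutation of $[n]=\{1,\dots,n\}$ to each generator. The *defect* of the assignment is the fraction of points fixed by $w$, plus the sum over $r\in\mathcal R$ of the fraction of points moved by $r$. Let $\mu(n)$ be the least possible defect. This is a variant of Cornulier's sofic profile [11].

**Result 2.** *For every finite presentation and generator $w$ there are a finite-dimensional channel $\mathcal N$, a rational number $Q_0$ and constants $c,C>0$ such that, for all $n\geq1$,*

$$
c\,\mu(n)^{416}\;\le\;Q_0-\frac1nI_c(\mathcal N^{\otimes n})\;\le\;C\,\mu(n). \tag{4}
$$

The channel has a data register, which reaches Bob, and two kinds of auxiliary qubits. A qubit $K$ always goes to the environment, and occasionally it controls a phase error on the data. A qubit $P$ reaches Bob with probability $1/2$. If Alice prepares $K$ and $P$ in a Bell state, Bob can undo the error half of the time. This use of an erasure channel comes from the non-additivity examples of Smith, Yard and Smolin [10].

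The two ends of a Bell pair may lie in different channel uses, so a choice of pairs is a tuple of permutations of $[n]$. We add rarer errors that cost less when these permutations satisfy the relations. Most of the work is to prove that no other input does better.

Result 2 is analogous to the correspondence between hyperlinear profile and entanglement in non-local games [12]. For Result 1 we use a group modeled on Slofstra's Clifford-group example [13]. Our version has a short presentation and explicit approximate actions, which give the upper bounds.

### C. A Stable Uncertainty Relation

Let $Y_\theta$ be the outcome of measuring the Pauli operator $\sigma_\theta$, $\theta\in\{1,2,3\}$, on a qubit $K$.

**Result 3.** *There is an absolute constant $c>0$ such that every state of a qubit $K$ and finite-dimensional systems $W,W'$ satisfies*

$$
\sum_{\theta=1}^3\big[H(Y_\theta|W)+H(Y_\theta|W')-1\big]\;\ge\;c\,\big[1+H(K|WW')\big]. \tag{5}
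$$

The left-hand side is nonnegative by [14]. Related refinements based on recovery maps appear in [15]. We need (5) to be linear in the entropy, with no logarithmic loss and no dependence on the dimensions. This is what keeps the capacity exactly known after the rarer errors are added.

## III. NOTATION, INFORMATION MEASURES, AND CHANNELS

Logarithms are binary. Constants in $O(\cdot)$ may depend on the presentation and the channel, but never on $n$ or on the input state.

### A. Information Measures

We use strong subadditivity, weak monotonicity $H(A|B)+H(A|C)\ge0$, and the Araki–Lieb, Pinsker and Alicki–Fannes inequalities. If $Y$ and $Y'$ come from measuring $k$ qubits $K$ along Pauli axes that differ on every qubit, then [14]

$$
H(Y|B)+H(Y'|C)\ge k,\qquad H(Y|B)+H(Y'|B)\ge k+H(K|B). \tag{6}
$$

Pauli operators modulo phases form a vector space over $\mathbb F_2$. We write $V(A)$ for the subspace supported on the qubits $A$. For two qubits, $B(A,A')$ is the span of $X_AX_{A'}$ and $Z_AZ_{A'}$. For a subspace $G$, let $\mathcal T_G$ apply a uniformly random element of $G$, and put

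$$
h_\rho(G):=H(\mathcal T_G\rho).
$$

This function is monotone and grows by at most one per added dimension. Its increments are $h(G+G')-h(G')=D(\mathcal T_{G'}\rho\,\|\,\mathcal T_{G'}\mathcal T_G\rho)$, so data processing gives

$$
h(G)+h(G')\ge h(G+G')+h(G\cap G'). \tag{7}
$$

For a qubit $K$ and a uniformly random axis, it follows that

$$
\mathbb E_\theta\,h(G+\langle\sigma_\theta^K\rangle)\ge\tfrac12h(G)+\tfrac12h(G+V(K)). \tag{8}
$$

Let $F$ be a submodular set function, and let $A$ contain each element $e$ independently with probability $p_e$. Then, for $U$ uniform on $[0,1]$,

$$
\mathbb E\,F(A)\ge\mathbb E\,F(\{e:p_e\ge U\}). \tag{9}
$$

This standard inequality follows by adding elements in order of decreasing $p_e$ and bounding each increment by its value when all earlier elements are present. We call the replacement in (9) *synchronizing*. If all $p_e$ equal $t$, then $\mathbb EF(A)$ is also concave in $t$.

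### B. Wiring Diagrams

A *diagram* consists of a set $[m]$ of *types*, a permutation $a\mapsto a^+$ of $[m]$ without fixed points, and a set of pairs $\{a,b\}$ called *links*. The cycles of the permutation are called *polygons*. Each link joins two different polygons, and at most one link joins any two polygons.

A *wiring* is a tuple $\pi=(\pi_1,\dots,\pi_m)$ of permutations of $[n]$. Its number of violations, $\operatorname{viol}(\pi)$, counts:

1. the fixed points of $\pi_1$;
2. for each polygon, the points moved by the product of the $\pi_a$ around it;
3. for each link $\{a,b\}$, the points where $\pi_a$ and $\pi_b$ differ.

Every presentation with a marked generator has a diagram for which

$$
\min_\pi\operatorname{viol}(\pi)=\Theta\big(n\,\mu(n)\big). \tag{10}
$$

To build it, introduce a letter $\bar x$ and a relator $x\bar x$ for each generator $x$. Write every relator as a positive word, appending $w\bar w$ if it has fewer than two letters. Take one polygon per relator, with one type for each letter in the order in which the letters act. Let type 1 be an occurrence of $w$. Join any two occurrences of the same letter by a path of three links through the first types of two new polygons of length two.

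An assignment gives a wiring in the obvious way, with inverses on the second types of the new polygons. A wiring gives an assignment by selecting one occurrence of each generator, with type 1 for $w$. Bi-invariance of the Hamming distance then yields (10).

### C. The Channel

Fix a diagram. The input consists of a data register $D$ of $4m$ qubits and the *port* qubits $K_1,P_1,\dots,K_m,P_m$. In each use the channel draws uniform axes $\theta_a\in\{1,2,3\}$ and raises the following flags at random.

| Flag | Probability | Subspace |
|---|---|---|
| $s_a$ | $1/2$ | $V(P_a)$ |
| $y_a$ (test) | $\eta_a=\eta/a$ | span of $\sigma_{\theta_a}$ on $K_a$ |
| $v_a$ | $p_a=p/a$ | $V(P_a)$ |
| $r_a$ (relay) | $q$ | $B(P_a,K_{a^+})$ |
| $l_{ab}$, for each link | $q$ | $B(K_a,K_b)$ |
| $u_{ab}$, for each link | $q$ | $V(P_a)+V(P_b)$ |

All choices are independent, except that $y_1$ and $v_1$ are mutually exclusive. The positive rationals $\eta,p,q$ are chosen in this order, each sufficiently small. In particular, the probability $\alpha$ that some flag other than the $s_a$ is raised is at most $1/16$.

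Let $f$ denote the flags and axes. Let $G_f$ be the sum of the subspaces of the raised flags, together with $V(K_a)$ for each $K_a$ on which at least two raised flags act. Let $S$ be the set of types with $s_a$ raised. Then $G_f=V(P_S)\oplus G_f'$, where $G_f'$ is supported on the remaining ports. Fix a linear surjection $z\mapsto\sigma_f(z)$ from $\mathbb F_2^{4m}$ onto $G'_f$.

The channel $\mathcal N$ is defined by the isometry

$$
|z\rangle_D|\xi\rangle_{KP}\mapsto\sum_f\sqrt{\Pr(f)}\;|f\rangle|f\rangle\,|z\rangle_D\;\sigma_f(z)|\xi\rangle_{KP}. \tag{11}
$$

Bob receives $D$, $P_S$ and one copy of $f$. The environment receives the rest.

For $n$ uses, $G$ is the direct sum of the $G_f$. We then write $K_a$ for the $n$ qubits $K_{a,i}$ and $K$ for all of them, and likewise for $P$. The set $S$ lists the ports that reach Bob.

We also need an auxiliary distribution, the *coin model*. In it all flags are independent, and each $y_a$ has a fair coin, which we treat as one more flag. A raised $y_a$ contributes $V(K_a)$ if its coin is raised and nothing otherwise. It counts towards the two-flag rule in both cases.

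With either set of rules, $G$ is a direct sum over uses and is monotone in each flag. By (7), we may therefore synchronize any kind of flag across the $n$ uses, provided it is independent of the other flags. Doing so never increases $\mathbb E\,h(G)$.

## IV. PROOFS: GENERAL BOUNDS

### A. Reduction to the Ports

**Lemma 1.** *For every input to $\mathcal N^{\otimes n}$ with port marginal $\rho$, the coherent information is at most*

$$
\tfrac92mn+\mathbb E\big[H(P_S)-h_\rho(G)\big]+\alpha\,\mathbb E\,H(K|P_S). \tag{12}
$$

*If the data are maximally mixed and independent of the ports, it equals (12) without the last term.*

*Proof.* Dephasing the data at the input leaves the environment unchanged and dephases Bob's state. We may thus assume that the data are a classical variable $Z$. Let $E=KP_{S^c}$, and let $\tilde\rho_E$ be its state after the controlled Pauli operator. The coherent information is $\mathbb E[H(ZP_S)-H(\tilde\rho_E)]$.

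Put $\bar\rho_E=\mathcal T_{G'}\rho_E=\mathcal T_{G'}\tilde\rho_E$, which has entropy $h(G)-|S|$. For uniform independent data, $\tilde\rho_E=\bar\rho_E$. This gives the second claim.

In general, let $A$ be the set of uses in which a flag other than the $s_a$ is raised. Only $Z_A$ controls anything, so data processing gives

$$
H(\bar\rho_E)-H(\tilde\rho_E)=D(\tilde\rho_E\|\bar\rho_E)\le4m|A|-H(Z_A|E),
$$

with the last entropy evaluated on the input. The set $A$ is independent of $S$, and $S^c$ is distributed as $S$. By (9), the mean of the right-hand side is at most $\alpha\,[4mn-\mathbb EH(Z|KP_S)]$.

Weak monotonicity for each value of $Z$ gives $\mathbb EH(K|P_SZ)\ge0$. Hence $\mathbb EH(Z|KP_S)\ge\mathbb E[H(Z|P_S)-H(K|P_S)]$. Collecting terms and using $(1-\alpha)H(Z|P_S)\le(1-\alpha)4mn$ proves (12). $\square$

### B. The Rank of a Wiring

Fix a wiring $\pi$. The *wire* $(a,i)$ has the two ends $K_{a,i}$ and $P_{a,\pi_a(i)}$. Let $\phi_\pi$ be the state with a standard Bell pair on every wire.

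Given the flags, form a graph on the wires, with an edge for each raised flag $r_a$ or $l_{ab}$. A wire is *grounded* if $V(\cdot)$ of one of its ends is among the summands defining $G$. A component is *free* if it has no grounded wire.

In a free component at most one raised flag acts on each $K$ end, and at most one relay acts on each $P$ end. A free component is therefore a relay cycle, a relay path, or two relay paths whose first wires are linked. It contains at most one tested wire. Define

$$
\operatorname{rk}_\pi:=2mn-\sum_{\text{free components}}\big(2-\text{number of tested wires}\big).
$$

In the coin model no wire counts as tested. For $n=1$ there is only one wiring, and we write $\operatorname{rk}_1$ for its rank. We set

$$
\varrho:=\mathbb E_{\rm coin}\operatorname{rk}_1,\qquad Q_0:=5m-\varrho. \tag{13}
$$

Both numbers are rational.

**Lemma 2.** *For every port state $\rho$ and every choice of flags,*

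$$
h_\rho(G)\ge\operatorname{rk}_\pi-2\sum_{a,i}\big[1+H(K_{a,i}|P_{a,\pi_a(i)})\big], \tag{14}
$$

*and $h_{\phi_\pi}(G)=\operatorname{rk}_\pi$. In the coin model, if the flags are the same in all uses, then*

$$
h_\rho(G)\ge n\operatorname{rk}_1-2\Delta,\qquad\Delta:=\sum_a\big[n+H(K_a|P_a)\big]. \tag{15}
$$

*Proof.* In each component choose a root, which is a grounded wire if there is one and otherwise the tested wire if there is one. Order the wires so that each non-root has an edge to an earlier wire. Go through this list, twirling by the subspace that grounds or tests the root, if any, or by that of the chosen edge.

Each increase in entropy is a Holevo information. It is at least the Holevo information of the current wire alone, which earlier twirls have not touched. Suppose the ends $K,P$ of that wire have $k$ qubits each, and put $d=k+H(K|P)$. Twirling one end gives

$$
k-H(K|P)=2k-d\qquad\text{or}\qquad k-H(P|K)\ge2k-2d,
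$$

the latter by Araki–Lieb. For $k=1$, a single test gives at least $1-d$.

Summing with $k=1$ proves (14). Treating each type as one wire with $k=n$ proves (15). Finally, $h_{\phi_\pi}(G)$ is the dimension of the image of $G$ in the space of Bell labels, and this dimension is at most $\operatorname{rk}_\pi$. $\square$

We next compare the true flags with independent ones. Making $y_1$ and $v_1$ independent in one use lowers $\mathbb Eh(G)$ by

$$
\eta p\;\mathbb E\big[h(y_1\text{ only})+h(v_1\text{ only})-h(\text{both})-h(\text{neither})\big], \tag{16}
$$

and the bracket is nonnegative by (7). Passing on to the coin model does not increase the mean, by (8).

**Lemma 3.** *For the true flags, $\mathbb E\operatorname{rk}_\pi-n\varrho=\Theta(\operatorname{viol}(\pi))$.*

*Proof.* For the lower bound take $\rho=\phi_\pi$, so that $h=\operatorname{rk}_\pi$ and $\Delta=0$. Make the flags independent, pass to the coin model, and synchronize every kind of flag, in any order. No step increases the mean, and every final term is at least $n\operatorname{rk}_1$. It suffices to exhibit one loss for each kind of violation.

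1. Suppose $\pi_1(i)=i$. If all other flags of use $i$ are lowered, the wire $(1,i)$ is isolated and the bracket in (16) equals $1+2-2-0=1$.
2. Consider the final term in which exactly the relays of one polygon are raised. It exceeds $n\operatorname{rk}_1$ by $2(n-N)$, where $N$ is the number of cycles of the product around the polygon. This is at least the number of moved points.
3. Synchronize $u_{ab}$ last, and consider the term in which $l_{ab}$ is the only other raised flag. The last step loses $2q(1-q)$ for each $i$ with $\pi_a(i)\ne\pi_b(i)$.

Each of these events has a positive probability that does not depend on $n$.

For the upper bound, a test in a free component has the same mean effect as a coin. Hence

$$
\mathbb E\operatorname{rk}_\pi=2mn-2\sum_e\mathbb E\Big[\frac{\mathbf 1\{C(e)\text{ is free}\}}{|C(e)|}\Big], \tag{17}
$$

where $C(e)$ is the component of the wire $e$. The right-hand side uses coins, with $y_1$ and $v_1$ still exclusive.

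All but $O(\operatorname{viol}(\pi))$ wires have no violation within distance $4m$ in the graph generated by $\pi$. Let $e$ be such a wire. Following relays from $e$ traces a closed copy of its polygon, and every copy linked to this one is closed as well. A free component containing $e$ lies in the first copy and at most one linked copy.

Each kind of flag acts on two such copies from at most one use. Indeed, only one link $\{a,b\}$ joins their polygons, and $\pi_a$ and $\pi_b$ agree at that link. The flags $y_1$ and $v_1$ act on a wire of type 1 from different uses, so they are independent there. Each possible free component of $e$ thus has the same probability as its counterpart in the coin model with $n=1$. The remaining wires change (17) by $O(\operatorname{viol}(\pi))$. $\square$

### C. Outer Bound

For a port state $\rho$ put

$$
\beta:=\tfrac12mn-\mathbb EH(P_S)\ge0,\qquad\delta:=\mathbb Eh_\rho(G)-n\varrho+\beta .
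$$

**Lemma 4.** *The parameters $p$ and $q$ can be chosen so that, for all $n$, every input has $\delta\ge0$, $\Delta=O(\delta)$, and coherent information at most $nQ_0-\delta/2$.*

*Proof.* Define $\delta_0$ like $\delta$, but keep only the flags $s,y$ in both $G$ and $\varrho$. Define $\delta_1$ with the flags $s,y,v$, taken independent.

*Step 1: the tests force maximal entanglement.* Let $R$ purify $\rho$. Let $T$ be the set of tested qubits and $Y_T$ the outcomes of measuring them along their axes. For any $S$ and $T$,

$$
h\big(V(P_S)+\text{tests on }T\big)=|S|+H(Y_TRP_S). \tag{18}
$$

Put $\chi=\mathbb EH(K|P_S)$, which equals $\mathbb EH(R|P_S)$ by the symmetry $S\leftrightarrow S^c$. Then

$$
\delta_0=\chi+\mathbb E\big[H(Y_T|RP_S)-|T|/2\big].
$$

Let $\delta_Y=\mathbb E[H(Y_T|P_S)-|T|/2]$. Weak monotonicity gives $\mathbb EH(R|P_SY_T)\ge0$, so $\mathbb EI(Y_T;R|P_S)\le\chi$ and $\delta_0\ge\delta_Y$. The first relation in (6) gives $\delta_0\ge\chi-\delta_Y$. Therefore

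$$
\chi\le2\delta_0. \tag{19}
$$

Expand $H(Y_T|P_S)+H(Y_T|P_{S^c})$ by the chain rule, and apply Result 3 to the state conditioned on the earlier outcomes. Since $H(Y|B)\le1+H(K|B)$ for a qubit, we obtain $\mathbb EH(Y_T|P)=O(\delta_Y)$. By (9) and the second relation in (6),

$$
\mathbb EH(Y_T|P)\ge\frac{\eta}{2m}\,\Delta_0,\qquad\Delta_0:=mn+H(K|P)=H(KP)+[mn-H(P)].
$$

Thus $\delta_0\ge0$ and $\Delta_0\le C_0\delta_0$, where $C_0$ depends only on $m$ and $\eta$.

*Step 2: the flags $v$ force the types to match.* Synchronize all flags $v$ with a single variable $U$ in (9). With probability $1-p$ none is raised. With probability $p_b-p_{b+1}$, where $p_{m+1}=0$, exactly those of type at most $b$ are raised.

In the latter cases use (8) to replace the tests by $V(K_{a,i})$ with probability $\eta_a/2$. Synchronize these with a second variable, and synchronize the flags $s$ with a third. None of this changes the mean rank for one use. The subspace now either contains $V(P)$ or equals $V(K_{\le a})+V(P_{\le b})$ for some $a\geq0$.

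Both $h(V(K))$ and $h(V(P))$ are at least $2mn-\Delta_0$. Since $h$ grows by at most one per dimension,

$$
h\big(V(K_{\le a})+V(P_{\le b})\big)\ge2n\max(a,b)-\Delta_0 .
$$

For $a=b$ the left-hand side equals $2nb+H(K_{>b}P_{>b})$. This case has positive probability for every $b$, so

$$
\delta_1\ge(1-p)\delta_0-p\Delta_0+c\,p\sum_{b\ge1}H(K_{>b}P_{>b}).
$$

Choose $p$ so small that the first two terms sum to at least $\delta_0/2$. Araki–Lieb gives $H(K_aP_a)\le H(K_{>a-1}P_{>a-1})+H(K_{>a}P_{>a})$. Also $H(KP)$ and $\sum_a[n-H(P_a)]$ are at most $\Delta_0$. We conclude that $\delta_1\ge\delta_0/2$ and $\Delta\le C_1\delta_1$, with $C_1$ independent of $q$.

*Step 3: the remaining flags.* Make all flags independent by (16). Let $k$ be the number of kinds of flags $r,l,u$, and synchronize each kind. With probability at least $1-kq$ none is raised, which is the situation of Step 2. Otherwise pass to the coin model, synchronize the other flags, and use (15). This gives

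$$
\delta\ge(1-kq)\delta_1-2kq\Delta\ge\delta_1/2
$$

for small $q$. Hence $\Delta=O(\delta)$, and (19) gives $\chi\le8\delta$. By Lemma 1, the coherent information is at most $nQ_0-\delta+\alpha\chi\le nQ_0-\delta/2$. $\square$

A nearly optimal state need not be close to any one wiring, since it could be a mixture of many. The next lemma, proved in Appendix B, extracts a wiring by measuring a few qubits.

**Lemma 5.** *Let $K$ and $P$ consist of $n$ qubits each, and let $\gamma>0$. Let $T,S\subseteq[n]$ contain each point independently with probabilities $t$ and $s$. Let $Y_T$ come from measuring $K_T$ along uniformly random Pauli axes. Suppose that $H(K)\ge(1-\gamma)n$ and*

$$
\big|\mathbb EH(Y_TP_S)-(t+s-ts)n\big|\le\gamma n\qquad\text{for all }t,s\in[0,1]. \tag{20}
$$

*Then one can measure a random set of $O(\gamma^{1/416}n)$ qubits on average along Pauli axes, and choose a permutation $\pi$ depending on the outcomes, so that the conditional states satisfy*

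$$
\mathbb E\sum_i\big[1+H(K_i|P_{\pi(i)})\big]=O(\gamma^{1/416}n).
$$

**Theorem 6.** *There is $c>0$ such that $I_c(\mathcal N^{\otimes n})\le n\,[Q_0-c\,\mu(n)^{416}]$ for all $n$.*

*Proof.* We first check that each marginal $K_aP_a$ satisfies the hypotheses of Lemma 5 with $\gamma=O(\delta/n)$. The entropies $H(K_a)$ and $H(P_a)$ are at least $n-\Delta$.

In $\delta_1$, replace the tests of the other types by coins, and synchronize all flags except $s_a$ and $y_a$. By (8), (9) and (15), every resulting term exceeds $n$ times its mean one-use rank by at least $-2\Delta$. The average excess is $O(\delta)$. Hence the term with all synchronized flags lowered has excess $O(\delta)$.

That term has mean one-use rank $1+\eta_a/2$. By (18) and $H(R)\le\Delta_0$, the function

$$
F(t,s):=\mathbb EH(Y_TP_S)-(t+s-ts)n
$$

is at most $O(\delta)$ at the interior point $(\eta_a,1/2)$. It is at least $-\Delta$ at the four corners of the unit square, and it is concave in each variable. So $|F|=O(\delta)$ everywhere, as required.

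Now apply Lemma 5 to every type. Conditioning on the outcomes for other types only lowers the mean conditional entropies. Dephasing $k$ qubits raises $h(G)$ by at most $k$, and $h_\rho(G)$ is concave in $\rho$. Applying (14) to the conditional states, we find a wiring with

$$
\mathbb E\operatorname{rk}_\pi-n\varrho\le\delta+O\big((\delta/n)^{1/416}n\big).
$$

Since $\delta=O(n)$, Lemma 3 and (10) give $\mu(n)=O((\delta/n)^{1/416})$. Lemma 4 completes the proof. $\square$

### D. Inner Bound

**Theorem 7.** *There is $C>0$ such that $I_c(\mathcal N^{\otimes n})\ge n\,[Q_0-C\mu(n)]$ for all $n$.*

*Proof.* Send maximally mixed data and the port state $\phi_\pi$. Here $H(P_S)=|S|$, so by Lemmas 1 and 2 the coherent information is $5mn-\mathbb E\operatorname{rk}_\pi$. Choose the best wiring and use Lemma 3 and (10). $\square$

Theorems 6 and 7 together are Result 2.

### E. From Coherent Information to the Achievable Region

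**Lemma 8.** *Fix a finite-dimensional channel $\mathcal N$ and $\varepsilon\in(0,1)$. With $k=\lfloor\sqrt n\rfloor$, as $n\to\infty$,*

$$
\frac1kI_c(\mathcal N^{\otimes k})-O(n^{-1/4})\le\hat R(n;\varepsilon)\le\frac1nI_c(\mathcal N^{\otimes n})+O\Big(\frac{(\log n)^{3/2}}{\sqrt n}\Big).
$$

*Proof.* For the upper bound we use [6, Theorem 4 and Lemma 3] with polynomial degree of order $\sqrt{n\log n}$. They turn a code of dimension $M$ and fidelity at least $1-\varepsilon$ into a code of fidelity at least $1-n^{-2}$ with $\log M'\ge\log M-O(\sqrt n(\log n)^{3/2})$. Data processing and the Alicki–Fannes inequality give $\log M'\le I_c(\mathcal N^{\otimes n})+O(1)$.

For the lower bound, any pure input with reference $R$ yields a code of error $\varepsilon$ with $\log M\ge H_{\min}^{\sqrt\varepsilon/2}(R|E)-O(1)$ [16]. For $j$ copies of a state and $j\ge j_0(\varepsilon)$, this smooth min-entropy is at least $jH(R|E)-O(\sqrt j\,\log(2|R|))$ [17]. Take $j=\lfloor n/k\rfloor$ copies of an optimal input for $\mathcal N^{\otimes k}$, for which $\log|R|=O(k)$. $\square$

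## V. PROOFS: THE EXAMPLE

Take five generators $w,x,s,t,a$, write $x_k=s^kxs^{-k}$, and impose the relations

$$
\begin{gathered}
w^2=[w,x]=[w,s]=[w,t]=[w,a]=1,\qquad x_0x_1=w\,x_1x_0,\\
[t,x]=1,\qquad tst^{-1}=s^2,\qquad[a,x]=[a,s^2]=1,\qquad ax_1a^{-1}=x_3 .
\end{gathered} \tag{21}
$$

As in [13], the $x_k$ behave like Clifford generators, with $w$ in the role of $-1$.

**Lemma 9.** *For this presentation and all $n\ge2$, $\;c(\log n)^{-4}\le\mu(n)\le C/\log n$.*

*Proof of the lower bound.* Using the relations $O(k)$ times, one derives $tx_kt^{-1}=x_{2k}$, and $ax_ka^{-1}=x_{k+2}$ for odd $k$. Conjugating $x_0x_1=wx_1x_0$ repeatedly by $a$ and then by $t$ gives $x_0x_k=wx_kx_0$ after $O(k^2)$ uses. Conjugating by powers of $s$ gives $x_ix_j=wx_jx_i$ for distinct $i,j\in[L]$ after $O(L^2)$ uses.

For $A\subseteq[L]$, let $x_A$ be the ordered product of the $x_i$ with $i\in A$. With $O(L^4)$ uses we obtain $[x_B,w]=1$ and

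$$
x_Bx_Ax_B^{-1}=x_A\,w^{\omega(A,B)},\qquad\omega(A,B)=|A||B|+|A\cap B|\bmod2 .
$$

For even $L$, the bilinear form $\omega$ is nondegenerate.

Consider an assignment of defect $\mu$, viewed as permutation matrices. An identity derived with $N$ uses fails on at most $N\mu n$ points. So the matrices $T_A=x_A(1-w)$ satisfy $\|T_A\|_2^2\ge2n(1-\mu)$ and

$$
\big\|x_BT_Ax_B^{-1}-(-1)^{\omega(A,B)}T_A\big\|_2^2=O(L^4\mu n).
$$

If $L^4\mu$ is below a small constant, each of the maps

$$
\mathcal E_A(T)=2^{-L}\sum_B(-1)^{\omega(A,B)}x_BTx_B^{-1}
$$

has norm at least $1/2$ on Hilbert–Schmidt space. Orthogonality of characters gives $\sum_A\mathcal E_A^\dagger\mathcal E_A=\mathrm{id}$. Taking the trace shows that $2^L/4\le n^2$. For the least even $L$ with $2^L>4n^2$, we must therefore have $\mu\ge cL^{-4}$.

*Proof of the upper bound.* Let $L\ge3$ be odd. Let $\mathcal C_L$ be the group of order $2^{L+1}$ generated by anticommuting involutions $e_0,\dots,e_{L-1}$. Every permutation of the indices induces an automorphism. Let $\tau$ double the indices modulo $L$. Let $\alpha_k$ fix the indices with the parity of $k$, and shift the others cyclically, each to the next of its own parity.

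On $\mathcal C_L\times\{0,\dots,L-1\}$, with the second coordinate taken modulo $L$, put

$$
\begin{gathered}
w(g,k)=(-g,k),\qquad x(g,k)=(e_kg,k),\qquad s(g,k)=(g,k-1),\\
t(g,k)=(\tau(g),2k),\qquad a(g,k)=(\alpha_k(g),k).
\end{gathered}
$$

Then $x_j(g,k)=(e_{k+j}g,k)$, and $w$ has no fixed points. All relations hold everywhere, with two exceptions: $as^2=s^2a$ holds for $k\ge2$, and $ax_1=x_3a$ holds for $k\le L-4$. The defect is $O(1/L)$.

Given large $n$, take the largest odd $L$ with $L2^{L+1}\le\sqrt n$. Fill $[n]$ with copies of this action, and act trivially on the fewer than $\sqrt n$ remaining points. $\square$

*Proof of Result 1.* Apply Result 2 to (21). Since $\mu(n)\to0$, the capacity is $Q_0$. Lemma 9 gives (2) with $\kappa=4\cdot416$. Lemma 8 then gives (3), after adjusting $c$ and $C$. $\square$

## VI. CONCLUSION

The capacity and a dispersion do not describe every finite-dimensional quantum channel. Even when the capacity is known exactly, the optimal unassisted rate can approach it more slowly than any power of the block length.

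Our channel is large and was built for this purpose. It cannot be degradable, so it has no bearing on the conjecture of [1] for degradable channels. We have not treated two-way classical assistance.

The exponents in our inner and outer bounds do not match. It would be interesting to know whether the power in (4) can be lowered to one, and which rates of convergence occur. We also do not know the smallest input dimension in which the dispersion can be infinite.

## APPENDIX A: PROOF OF RESULT 3

Let $\psi$ be a purification on $KWW'R$, put $E=W'R$, and let $\Gamma$ be the left-hand side of (5). Constants in this appendix are absolute. By (6), each of the six numbers $H(Y_\theta|W)+H(Y_\varphi|W')-1$ with $\theta\ne\varphi$ lies in $[0,2\Gamma]$. Applying (6) again, with $R$ added to either side, shows that

$$
H(Y_\theta|W)+H(Y_\varphi|E)-1,\quad I(Y_\theta;R|W),\quad I(Y_\theta;R|W')\quad\text{are all at most }2\Gamma. \tag{A1}
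$$

**Quadratic forms.** We use the integral representation of relative entropy familiar from [18]. For $\tau\ge0$ and $0<s<1$ define

$$
\langle A,B\rangle_{\tau,s}=s\operatorname{tr}\tau A^\dagger B+(1-s)\operatorname{tr}\tau BA^\dagger .
$$

For Hermitian $X$ supported on the support of $\tau$, let $A_s(X|\tau)$ be the solution on that support of $sA\tau+(1-s)\tau A=X$. Then $\operatorname{tr}XB^\dagger=\langle B,A_s\rangle_{\tau,s}$ for all $B$. Put

$$
Q_s(X|\tau):=\|A_s\|^2_{\tau,s}=\sup_B\frac{|\operatorname{tr}XB^\dagger|^2}{\|B\|_{\tau,s}^2}=\sum_{ij}\frac{|X_{ij}|^2}{s\tau_j+(1-s)\tau_i},
$$

with matrix elements taken in an eigenbasis of $\tau$. For states $\tau$ and $\tau+X$, Taylor's formula gives

$$
\ln2\;D(\tau+X\|\tau)=\int_0^1\!\!\int_0^1(1-\lambda)\,Q_s(X|\tau+\lambda X)\,ds\,d\lambda. \tag{A2}
$$

If $X$ and $\tau$ are restricted to a subalgebra, the new solution $A'$ is the orthogonal projection of the old solution $A$. So $Q_s$ drops by exactly $\|A-A'\|^2_{\tau,s}$.

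Write $N=O_\tau(e)$ if $N=N_1\sqrt\tau+\sqrt\tau N_2$ with $\|N_1\|_2,\|N_2\|_2=O(e)$. In that case $|N_{ij}|\le e_{ij}(\sqrt{\tau_i}+\sqrt{\tau_j})$ with $\sum e_{ij}^2=O(e^2)$. For a Hermitian trial solution $A^\circ$ on the support of $\tau$ we get two estimates.

* **(P1)** If $s\in[\frac14,\frac34]$ and $sA^\circ\tau+(1-s)\tau A^\circ-X=O_\tau(e)$, then $\|(A_s-A^\circ)\sqrt\tau\|_2=O(e)$.
* **(P2)** If $A^\circ\tau-X=O_\tau(e)$, then $\int_0^{1/2}\|\sqrt\tau(A_s-A^\circ)\|_2^2\,ds=O(e^2)$.

Both follow entry by entry. The second uses $\int_0^{1/2}(s\tau_j+\tau_i/2)^{-2}ds=2/[\tau_i(\tau_i+\tau_j)]$.

For a subsystem $F$ not containing $K$, put

$$
X_\theta^F=\operatorname{tr}_{F^c}[\sigma_\theta\psi\psi^\dagger],\qquad\tau^F_{\theta,\lambda}=\rho_F+\lambda X_\theta^F .
$$

Any vector $\xi$ satisfies $\operatorname{tr}_{F^c}[\xi\psi^\dagger]=O_{\rho_F}(\|\xi\|)$. For $|\lambda|\le\frac12$ we have $\frac12\rho_F\le\tau^F_{\theta,\lambda}\le\frac32\rho_F$, so these two operators are interchangeable in the above estimates.

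**Step 1: the Hermitian solutions.** Let

$$
L_\theta=A_{1/2}(X^W_\theta|\rho_W),\qquad\Lambda_\theta=\sigma_\theta L_\theta,\qquad\gamma_\theta=\Lambda_\theta\psi,\qquad d=\max_{\theta,\varphi}\|\gamma_\theta-\gamma_\varphi\|.
$$

We write $\approx$ for equality of vectors up to $O(d)$. The operator $L_\theta$ is Hermitian. It has norm at most one, because $\rho_W\pm X_\theta^W\ge0$ and the solution map of the Lyapunov equation is positive. Its defining equation says that, for every operator $c$ on $W$,

$$
\langle\psi-\gamma_\theta,\sigma_\theta c\,\psi\rangle+\langle\psi,\sigma_\theta c\,(\psi-\gamma_\theta)\rangle=0. \tag{A3}
$$

Take $\theta=1$ and $\sigma_1c=\Lambda_2\Lambda_3$. This gives $2\langle\gamma_2,\gamma_3\rangle=\langle\gamma_1,\Lambda_2\gamma_3\rangle+\langle\gamma_2,\Lambda_3\gamma_1\rangle$. Summing cyclically,

$$
\sum_\theta\operatorname{Re}\langle\gamma_{\theta-1},(1-\Lambda_\theta)\gamma_{\theta+1}\rangle=0 .
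$$

Since $0\le1-\Lambda_\theta\le2$, each term is at least $\frac12\langle\gamma_\theta,(1-\Lambda_\theta)\gamma_\theta\rangle-6d^2$. Consequently

$$
\Lambda_\theta\gamma_\varphi\approx\gamma_1\qquad\text{for all }\theta,\varphi. \tag{A4}
$$

Next use (A3) with $\theta=2$ and $L_3c$ in place of $c$. By (A4), $L_3(\psi-\gamma_2)\approx0$. Since $\sigma_2L_3\psi=i\sigma_1\gamma_3$, we get

$$
\langle\gamma_3,\sigma_1c(\psi-\gamma_2)\rangle=O(d\|c\psi\|).
$$

Exchanging 2 and 3 and taking adjoints gives $\langle\psi-\gamma_3,\sigma_1c\gamma_2\rangle=O(d\|c^\dagger\psi\|)$. Subtracting and replacing $\gamma_2,\gamma_3$ by $\gamma_1$ yields

$$
\langle\psi,[L_1,c]\psi\rangle=O\big(d\,(\|c\psi\|+\|c^\dagger\psi\|)\big).
$$

In other words, $Q_{1/2}(i[L_1,\rho_W]\,|\,\rho_W)=O(d^2)$. Using $(\sqrt a-\sqrt b)^2\le(a-b)^2/(a+b)$, we conclude for every $\theta$ that

$$
\|[L_\theta,\sqrt{\rho_W}]\|_2=O(d),\qquad[L_\theta,\rho_W]=O_{\rho_W}(d). \tag{A5}
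$$

**Step 2: $d^2=O(\Gamma)$.** For $|\lambda|\le\frac12$ put $A^\circ_{\theta,\lambda}=(L_\theta-\lambda L_\theta^2)/(1-\lambda^2)$. By (A4),

$$
(1+\lambda\sigma_\theta)A^\circ_{\theta,\lambda}\psi=L_\theta\psi+O(|\lambda|d),\qquad A^\circ_{\theta,\lambda}\tau^W_{\theta,\lambda}=L_\theta\rho_W+O_{\rho_W}(|\lambda|d). \tag{A6}
$$

Let $|\lambda|$ and $|s-\frac12|$ be at most $\nu\le\frac14$. By (A5), (A6) and (P1), the solution $A_{\theta,\lambda}=A_s(X^W_\theta|\tau^W_{\theta,\lambda})$ satisfies

$$
\|(A_{\theta,\lambda}-A^\circ_{\theta,\lambda})\psi\|=O(\nu d).
$$

Let $\rho=\rho_{KW}$, and let $\mathcal D_\varphi$ dephase $K$ along the axis $\varphi$. Apply (A2) with $\tau=\mathcal D_\varphi\rho$ and $X=\rho-\mathcal D_\varphi\rho$. The relative entropy is $H(Y_\varphi|E)$.

Now restrict to the operators that commute with $\sigma_\theta$, where $\theta\ne\varphi$. The relative entropy becomes $1-H(Y_\theta|W)$, so it drops by at most $2\Gamma$. The restricted solution is

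$$
A'_\theta=\tfrac{1+\sigma_\theta}2A_{\theta,\lambda}-\tfrac{1-\sigma_\theta}2A_{\theta,-\lambda},\qquad A'_\theta\psi=\frac{\gamma_\theta}{1+\lambda}+O(\nu d).
$$

Some point $(\lambda,s)\in[0,\nu]\times[\frac12-\nu,\frac12+\nu]$ has all six drops in $Q_s$ bounded by $O(\Gamma/\nu^2)$. Also $\tau+\lambda X\ge\rho/2$. So for each $\varphi$, the two vectors $A'_\theta\psi$ with $\theta\neq\varphi$ lie within $O(\sqrt\Gamma/\nu)$ of a common vector. Hence $d=O(\sqrt\Gamma/\nu)+O(\nu d)$, and we take $\nu$ to be a small absolute constant.

**Step 3: the system $E$ holds the rest.** Put $h=L_1^2$, so that $h\psi\approx\gamma_1$. We claim that there are Hermitian operators $N_0,N_1,N_2,N_3$ on the support of $\rho_E$ with

$$
N_\theta\psi\approx\sigma_\theta(1-h)\psi,\qquad\sigma_0:=1. \tag{A7}
$$

Let $B=\sigma_\theta(1-h)$. It suffices to show that $\|[B,\sqrt\rho]\|_2=O(d)$. Indeed, when $\psi$ is identified with the matrix $\sqrt\rho$, right multiplication by the compression of $B$ to the support of $\rho$ is a Hermitian operator on $E$.

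Let $r=(\frac12 1_K\otimes\rho_W)^{1/2}$. Write $x\sim y$ if $\|(x-y)r\|_2=O(d)$. This relation survives multiplication on either side by a bounded operator that commutes with $r$ up to $O(d)$ in Hilbert–Schmidt norm. By (A5), the $\sigma_\theta$ and $L_\theta$ are such operators.

For $c$ on $W$ we have $\|cr\|_2=\|c\psi\|$. So (A4) gives

$$
L_\theta^2\sim h,\qquad L_\theta^3\sim L_\theta,\qquad L_2L_3\sim-iL_1\sim-L_3L_2,
$$

and the cyclic versions of the last relation. For $T=1+\sum_\theta\Lambda_\theta$ it follows that $(T-1)^2\sim3h+2(T-1)$, and then

$$
T(T-1)(T-4)\sim0,\qquad BT\sim B\sim TB .
$$

Directly from (A4), $(T-1)(T-4)\psi\approx0$. The definition of $L_\theta$ gives the exact identity $\rho=\frac12(Tr^2+r^2T)$.

Round the eigenvalues of $T$ to the nearest point of $\{0,1,4\}$. Call the result $\hat T$, and let $\Pi$ be its support projector. Then $\hat T\sim T$ and $\Pi\psi\approx\psi$. Powers of $\hat T$, taken on its support, are fixed polynomials in $\hat T$, so they commute with $r$ up to $O(d)$.

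Put $M=\hat T^{1/4}r\hat T^{1/4}\ge0$. Up to $O(d)$ in Hilbert–Schmidt norm,

$$
[B,M]=0,\qquad\Pi Tr=M\hat T^{1/2},\qquad\Pi r=M\hat T^{-1/2}.
$$

Inserting the last two relations into the identity for $\rho$ gives

$$
\|\Pi\rho\Pi-(M+e)(M+e)^\dagger\|_1=O(d^2)\qquad\text{for some }e\text{ with }\|e\|_2=O(d).
$$

We now use the inequalities $\|\sqrt x-\sqrt y\|_2^2\le\|x-y\|_1$ for $x,y\ge0$, and $\||x|-|y|\|_2\le\sqrt2\|x-y\|_2$ for arbitrary $x,y$ [19]. Together with $\Pi\psi\approx\psi$ they give $\|\sqrt\rho-M\|_2=O(d)$. This proves (A7).

**Step 4: decoupling from $R$.** Fix $\theta$, say $\theta=1$, and write $\sigma=\sigma_1$. For $\lambda,s\in(0,\frac12)$ let $A^F=A_s(X_1^F|\tau_{1,\lambda}^F)$. By (A5) and (A6), the trial solution $A^\circ_{1,\lambda}$ on $W$ meets the hypothesis of (P2) with $e=d$.

On $E$ use the trial solution $B^\circ=(N_1-\lambda N_0)/(1-\lambda^2)$, for which $(1+\lambda\sigma)B^\circ\psi\approx\sigma(\psi-\gamma_1)$. Since $\sigma\Lambda_1$ is Hermitian and $\sigma\Lambda_2$ is anti-Hermitian,

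$$
\operatorname{tr}_{KW}\big[\sigma(\gamma_1+\gamma_2)\psi^\dagger\big]=\operatorname{tr}_{KW}\big[\psi\,(\sigma(\gamma_1-\gamma_2))^\dagger\big].
$$

Thus $\operatorname{tr}_{KW}[\sigma\gamma_1\psi^\dagger]=O_{\rho_E}(d)$, and $B^\circ$ also meets the hypothesis of (P2).

Let $g=\|A^{WR}-A^W\|^2+\|A^E-A^{W'}\|^2$, in the norms given by $\tau^{WR}_{1,\lambda}$ and $\tau^E_{1,\lambda}$. Apply (A2) to

$$
1-H(Y_1|F)=\tfrac12\sum_\pm D(\rho_F\pm X_1^F\|\rho_F)
$$

and use (A1). This gives $\iint g=O(\Gamma)$, where the integral is over $(0,\frac12)^2$. By (P2) and Step 2, the vector

$$
\xi=\sigma\psi-(1+\lambda\sigma)(A^W+A^{W'})^\dagger\psi
$$

therefore satisfies $\iint\|\xi\|^2=O(\Gamma)$.

An operator $\Omega$ on $R$ commutes with $\sigma$, $A^W$ and $A^{W'}$. Hence

$$
\langle\Omega,A^{WR}-A^W\rangle+\langle\Omega,A^E-A^{W'}\rangle=\langle\sigma\psi+\xi,\Omega^\dagger\psi\rangle .
$$

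The left-hand side is $O(\sqrt g\,\|\Omega\|_{\rho_R,s})$. Since $s\le\frac12$, we also have $\|\Omega^\dagger\psi\|\le\sqrt2\|\Omega\|_{\rho_R,s}$. It follows that $Q_s(X_1^R|\rho_R)=O(g+\|\xi\|^2)$. Integrating and using $Q_s=Q_{1-s}$ gives

$$
\int_0^1Q_s(X_\theta^R|\rho_R)\,ds=O(\Gamma)\qquad\text{for each }\theta .
$$

Finally, in (A2) we have $\tau+\lambda X\ge(1-\lambda)\tau$, and so $(1-\lambda)Q_s(X|\tau+\lambda X)\le Q_s(X|\tau)$. Therefore

$$
1+H(K|WW')=D\big(\rho_{KR}\,\big\|\,\tfrac121_K\otimes\rho_R\big)\le\frac1{\ln2}\sum_\theta\int_0^1Q_s(X^R_\theta|\rho_R)\,ds=O(\Gamma).\qquad\square
$$

## APPENDIX B: PROOF OF LEMMA 5

The idea of removing correlations by conditioning on a few measurements is taken from [20]. We may assume that $\gamma$ is small. Put $\zeta=\gamma^{1/52}$, $t_0=\zeta^6$ and $s_0=\zeta^{10}$.

Give every qubit an independent uniform label in $[0,1]$ and a uniform Pauli axis. Write $Y_i$ and $M_j$ for the outcomes on $K_i$ and $P_j$. Let $C_{t,s}$ be the record of measuring the $K_i$ with label at most $t$ and the $P_j$ with label at most $s$. Entropies are averaged over the random sets and axes.

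A qubit named explicitly in an entropy is left out of the random sets. For a random set $T$ of density $t$ we use

$$
\frac d{dt}\mathbb EF(T)=\sum_i\mathbb E\big[F(T\cup i)-F(T\setminus i)\big].
$$

Leaving a qubit out is the same as summing over unmeasured qubits, up to a factor $1-t$ or $1-s$ per index.

**Step 1: single qubits.** Fix $t$, and let $S'$ consist of the $P_j$ with label above $1/2$. By (20), the concave function $s\mapsto H(P_S|Y_T)$ equals $s(1-t)n+O(\gamma n)$. Its derivative at $1/2$ is therefore

$$
\sum_jH(P_j|Y_TP_{S'})=(1-t)n+O(\gamma n). \tag{B1}
$$

Likewise $I(P_S;P_{S'}|Y_T)=O(\gamma n)$ when $S$ consists of the labels below $s_0$. Measuring $P_S$ and differentiating, we find $s'\le s_0$ with

$$
\sum_jI(M_j;P_{S'}|C_{t,s'})=O(\gamma n/s_0).
$$

The three Pauli measurements determine an operator on a qubit and any other system, up to a constant factor in trace norm. The Pinsker and Alicki–Fannes inequalities thus give

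$$
\sum_jI(P_j;P_{S'}|C_{t,s'})=O\big((\gamma/s_0)^{1/3}n\big)=O(\zeta^{14}n).
$$

For $s\in[s_0,\frac12]$, data processing places $\sum_jH(P_j|C_{t,s})$ between (B1) and its own value at $s'$. Hence

$$
f(t,s):=\sum_j\big[1-H(P_j|C_{t,s})\big]=tn+O(\zeta^{14}n). \tag{B2}
$$

On the other side, $H(K|M_S)\ge(1-\gamma-s)n$. The concave function $t\mapsto H(K_T|M_S)$ is at most $tn$, so its slope is at least $n-(\gamma+s)n/(1-t)$. For $t\le\frac12$ and $s\le2s_0$, data processing gives

$$
k(t,s):=\sum_i\big[1-H(K_i|C_{t,s})\big]=O(s_0n). \tag{B3}
$$

**Step 2: covariances.** Choose $t\in[0,t_0]$ and $s\in[s_0,2s_0]$ uniformly, and measure $C_{t,s}$. This is the measurement claimed in the lemma. Indices below run over unmeasured qubits.

In the conditional state, let $w_\alpha$ be the expectation of $\sigma_\theta$ on $K_i$, where $\alpha=(i,\theta)$. Let $v_j$ be the Bloch vector of $P_j$. Let $x_{\alpha j}\in[0,1]$ be the sum of the squared covariances of the observable $\alpha$ with the three Pauli operators on $P_j$. Let $a$ be the sum of the squared covariances between Pauli operators on distinct $K$ qubits, and define $b$ likewise for $P$.

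We have $\partial_tk=\sum_{i\ne i'}I(K_i;Y_{i'}|C_{t,s})$ and $\partial_sf=\sum_{j\ne j'}I(P_j;M_{j'}|C_{t,s})$. Pinsker's inequality, (B2) and (B3) then give $\mathbb Ea,\mathbb Eb=O(\zeta^4n)$.

The symmetrized covariance matrix is positive semidefinite. For such a matrix, the squared Frobenius norm of an off-diagonal block is at most the product of the Frobenius norms of the two diagonal blocks. So for all index sets $I,J$,

$$
\sum_{\alpha\in I,\,j\in J}x_{\alpha j}\le\sqrt{(|I|+a)(3|J|+b)}. \tag{B4}
$$

In particular, $\mathbb E\sum x_{\alpha j}\le3n(1+O(\zeta))$.

Call $\alpha$ *biased* if $|w_\alpha|>\zeta$, and call $j$ biased if $|v_j|>\zeta$. By (B2) and (B3), there are $O(\zeta^4n)$ biased indices on average. By (B4), the pairs with a biased index contribute $O(\zeta^2n)$ to $\mathbb E\sum x_{\alpha j}$.

**Step 3: the covariances are concentrated near 0 and 1.** Put $u(v)=\frac34|v|^2+\frac14|v|^4$. A qubit with Bloch vector $v$ has

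$$
1-H=\sum_{k\ge1}\frac{|v|^{2k}}{2k(2k-1)\ln2},\qquad\text{so}\qquad 1-H\le u(v)=O(1-H).
$$

By (B2), $\mathbb E\sum_ju(v_j)$ grows by at least $t_0n-O(\zeta^{14}n)$ as $t$ goes from $0$ to $t_0$. Let $\iota_{\alpha j}$ be the expected increase of $u(v_j)$ when $\alpha$ is measured. Then

$$
\mathbb E\sum_{\alpha,j}\iota_{\alpha j}\ge3n(1-O(\zeta)). \tag{B5}
$$

The change $\xi$ of $v_j$ has mean zero and $\mathbb E|\xi|^2=x_{\alpha j}/(1-w_\alpha^2)$. Expanding $u$ gives

$$
\iota_{\alpha j}\le\tfrac34\mathbb E|\xi|^2+\tfrac14\mathbb E|\xi|^4+O(|v_j|)\,\mathbb E|\xi|^2 .
$$

We split (B5) into three parts.

*Neither index is biased.* Then $\iota_{\alpha j}\le(1+O(\zeta))(\frac34x_{\alpha j}+\frac14x_{\alpha j}^2)$.

*Some index is biased, and $1-w_\alpha^2>\zeta$.* Then $\iota_{\alpha j}=O(x_{\alpha j}/\zeta)$. These pairs contribute $O(\zeta n)$.

*The remaining case, $1-w_\alpha^2\le\zeta$.* Pinsker's inequality gives $\iota_{\alpha j}=O(I(Y_\alpha;M_j))$ in the conditional state. Fix $t$ and $\alpha=(i,\theta)$, leave $K_i$ unmeasured, and let $s$ grow. Then $w_\alpha$ is a martingale. The entropy of $Y_\alpha$ is a nonnegative supermartingale, with downward drift at least $\sum_jI(Y_\alpha;M_j)$.

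At the first time with $1-w_\alpha^2\le\zeta$, this entropy is $O(\sqrt\zeta)$. That bounds the expected total drift afterwards. By Doob's inequality, such a time occurs before $2s_0$ with probability at most $2\,\mathbb Ew_\alpha(2s_0)^2$. By (B3), these probabilities sum to $O(s_0n)$. After averaging over $s\in[s_0,2s_0]$, these pairs contribute $O(\sqrt\zeta\,n)$.

Altogether $\mathbb E\sum(\frac34x_{\alpha j}+\frac14x_{\alpha j}^2)\ge3n(1-O(\sqrt\zeta))$. Comparing with the upper bound from Step 2,

$$
\mathbb E\sum x_{\alpha j}\ge3n(1-O(\sqrt\zeta)),\qquad\mathbb E\sum x_{\alpha j}(1-x_{\alpha j})=O(\sqrt\zeta\,n). \tag{B6}
$$

**Step 4: the matching.** Put $\nu=\zeta^{1/4}$. Let $I$ be the set of $\alpha$ for which some $j$ has $x_{\alpha j}\ge1-\nu$. By (B6), the terms with $\alpha\in I$ sum to at least $3n(1-O(\nu))$ on average. Then (B4) and Cauchy–Schwarz give $\mathbb E|I|\ge3n(1-O(\nu))$.

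On average, all but $O(\nu n)$ qubits $K_i$ therefore have all three axes in $I$. For such a qubit, each $\sigma_\theta$ has correlation $1-O(\nu)$ with a spin component of some $P_j$. The three indices $j$ must coincide, since otherwise two anticommuting observables would both have expectation close to one.

The state of $K_iP_j$ then has purity $1-O(\nu)$ and Bloch vectors of length $O(\sqrt\nu)$. Both of its conditional entropies are thus $-1+O(\sqrt\nu)$. By weak monotonicity, different $i$ have different partners $j$. Extend this matching arbitrarily to a permutation. Since $\sqrt\nu=\gamma^{1/416}$, the lemma follows. $\square$

## REFERENCES

[1] M. Tomamichel, M. Berta and J. M. Renes, *Quantum coding with finite resources*, Nat. Commun. **7**, 11419 (2016); arXiv:1504.04617.

[2] S. Lloyd, Phys. Rev. A **55**, 1613 (1997); P. W. Shor, MSRI lecture notes (2002); I. Devetak, IEEE Trans. Inf. Theory **51**, 44 (2005).

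[3] V. Strassen, Trans. Third Prague Conf. Information Theory, 689 (1962); Y. Polyanskiy, H. V. Poor and S. Verdú, IEEE Trans. Inf. Theory **56**, 2307 (2010).

[4] M. M. Wilde, *Second-order asymptotics for the quantum and private capacities of the erasure channel*, arXiv:2611.32395.

[5] H. Mao and K. Fang, *Quantum capacity of all low-noise channels: exact solution and high orders*, arXiv:2612.20522.

[6] S. Beigi and M. Tomamichel, *Strong converses for quantum channel capacities from blowing-up lemmata*, arXiv:2609.11771.

[7] H.-C. Cheng and M. Tomamichel, *No information transmission through quantum channels above capacity*, arXiv:2609.08998.

[8] T. Cubitt, D. Elkouss, W. Matthews, M. Ozols, D. Pérez-García and S. Strelchuk, Nat. Commun. **6**, 6739 (2015).

[9] *The uncomputability of quantum capacity*, arXiv:2612.19998, Theorem 1.

[10] G. Smith and J. Yard, Science **321**, 1812 (2008); G. Smith and J. A. Smolin, Phys. Rev. Lett. **103**, 120503 (2009).

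[11] Y. Cornulier, Michigan Math. J. **62**, 823 (2013).

[12] W. Slofstra and T. Vidick, Ann. Henri Poincaré **19**, 2979 (2018).

[13] W. Slofstra, *A group with at least subexponential hyperlinear profile*, arXiv:1806.05267.

[14] J. M. Renes and J.-C. Boileau, Phys. Rev. Lett. **103**, 020402 (2009); M. Berta, M. Christandl, R. Colbeck, J. M. Renes and R. Renner, Nat. Phys. **6**, 659 (2010).

[15] M. Berta, S. Wehner and M. M. Wilde, New J. Phys. **18**, 073004 (2016); C. Hirche and D. Reeb, IEEE Trans. Inf. Theory **64**, 4739 (2018).

[16] C. Morgan and A. Winter, IEEE Trans. Inf. Theory **60**, 317 (2014), Proposition 20.

[17] M. Tomamichel, R. Colbeck and R. Renner, IEEE Trans. Inf. Theory **55**, 5840 (2009).

[18] A. Lesniewski and M. B. Ruskai, J. Math. Phys. **40**, 5702 (1999).

[19] R. T. Powers and E. Størmer, Commun. Math. Phys. **16**, 1 (1970); H. Araki and S. Yamagami, Commun. Math. Phys. **81**, 89 (1981).

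[20] P. Raghavendra and N. Tan, Proc. SODA, 373 (2012); F. G. S. L. Brandão and A. W. Harrow, Commun. Math. Phys. **342**, 47 (2016).
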